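# A Gap-ETH Dichotomy for Error-Bounded Planning in Discounted Dec-POMDPs with Independent Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sensors allow infinite-horizon discounted decentralized POMDPs to be solved, to any fixed additive error, in polynomial time. The number of agents and the discount factor are fixed, and the agents' observations are independent given the state. States, actions, transitions and bounded rewards are arbitrary. Call a class of sensors *compressible* if, up to an arbitrarily small error in total variation, observations reduce to boundedly many private types plus one signal held in common by a group of agents. For every compressible class we give a polynomial-time approximation scheme, which finds the compression itself and certifies its error. Under the Gap Exponential Time Hypothesis (Gap-ETH), no other class has such a scheme, even with unlimited preprocessing of the sensors. In this setting, therefore, approximate clustering and common information account for every tractable class of sensors.

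**Keywords:** decentralized stochastic control, approximation schemes, complexity dichotomy.

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations. Finite-horizon planning is NEXP-complete [4], and remains hard when approximation is allowed [20]. Efficient algorithms with guarantees must therefore exploit some structure.

Two kinds of structure are widely used. The first is similarity of beliefs. Private histories that induce the same belief can be merged without loss [19]. Working with the occupancy-state formulation [7], Dibangoye, Buffet and Charpillet [8] merge histories whose beliefs are close in total variation, and monitor the resulting error. The second is common information, which permits dynamic programming over what the agents jointly know [18] and can itself be approximated [12,16]. These works give sufficient conditions. They do not settle the question raised in [8], whether error-bounded solutions can be computed efficiently, because a different method might succeed where these two fail.

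This paper answers that question for classes of problems defined by their sensors. We fix the number of agents and the discount factor, and assume that sensor noise is independent across agents. We prescribe an arbitrary class of sensors and leave the rest of the model free. Under Gap-ETH, such a class has a polynomial-time approximation scheme if and only if, at every accuracy, the team can be split into two groups:

- the observations of each agent in the first group fall into boundedly many clusters of similar beliefs;
- the agents of the second group can extract a signal on which they almost always agree, and each has only boundedly many clusters per value of that signal.

The algorithm needs no complexity assumption, although the degree of its running time grows quickly with the accuracy. The main work is the converse. Rewards depend on the hidden state and cannot inspect a noisy observation, so a reduction must pay the agents to reveal what they saw, and nearly optimal agents may misreport. We show that a fast planner implies the existence of nearly optimal policies in certain unsatisfiable games, and we read the clusters and the common signal off those policies.

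Section 1 defines sensor classes and compressions. Section 2 gives the algorithm, and Section 3 proves the converse. Section 4 applies the dichotomy to localization sensors, where improving a single agent's sensor can destroy tractability. Section 5 discusses related work and limitations.

## 1 From Dec-POMDPs to sensor classes

This section defines the planning problem and the property that determines its complexity. The number $N\ge2$ of agents is fixed throughout. We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ denotes total variation distance.

### 1.1 Dec-POMDPs and their sensors

**Definition 1 (Sensor system).** A sensor system $O$ consists of a finite set $X$ of *inputs* and, for each agent $i$, a finite observation set $Z^i$ and rational distributions $O^i(\cdot\mid x)$ on $Z^i$, for $x\in X$.

**Definition 2 (Dec-POMDP).** A Dec-POMDP $M$ *equipped with* $O$ has a finite state set $S$, finite action sets $A^i$, transitions $p(s'\mid s,a)$, rewards $r(s,a)\in[0,1]$, an initial distribution, a discount factor $\gamma\in(0,1)$, and a map $\chi:S\to X$. At each step $t\ge1$, agent $i$ observes $z^i_t\sim O^i(\cdot\mid\chi(s_t))$, with noise independent across agents and steps.

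A policy $\pi$ maps each agent's observation history to its action. Its value is $V^\pi=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and $V^*=\sup_\pi V^\pi$. Randomized policies are mixtures of deterministic ones and do no better. All data, including $O$, are explicit rational tables of total length $|M|$.

Every Dec-POMDP can be put in this form by storing the joint observation in the state and taking it as the input. Independence therefore restricts the classes we study rather than individual models: noise shared between agents counts as part of the input, so rewards may depend on it.

**Definition 3 (Tractability).** A class $\mathcal O$ of sensor systems is *tractable at $\gamma$* if for every $\varepsilon>0$ there is an exponent $\omega$ with the following property. For each $O\in\mathcal O$, some algorithm computes $V^*$ within $\varepsilon$, in time $O(|M|^\omega)$, on all models with discount $\gamma$ equipped with $O$.

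This requirement is deliberately weak. The algorithm and the hidden constant may depend on the sensor system, and only the exponent must be uniform. All algorithms in this paper are deterministic.

### 1.2 Compressing observations

A *prior* is a rational distribution $\mu$ on $X$. Draw $x\sim\mu$, and then draw the observations $z^i$. Inputs and observations of probability zero are ignored. Let $\mu_z$ be the posterior of $x$ given one agent's observation $z$. A map $f$ on $Z^i$ groups observations into *clusters*, and $\mu_y$ is the posterior given $f(z^i)=y$. The *distortion* of $f$ is
$$d(f)=\mathbb E\,\|\mu_{z^i}-\mu_{f(z^i)}\|.$$
By conditional independence, including the other agents' observations in these posteriors would not change the distances. Distortion is thus an averaged, one-step form of the probabilistic closeness of [8].

**Definition 4 (Compression).** A *$k$-compression* consists of a set $R\subseteq[N]$ and, for every agent, a *cell map* $g^i:Z^i\to G$ and a *type map* $c^i:Z^i\to[k]$. Here $G$ is any finite set, and $g^i$ must be constant for $i\notin R$. With $f^i=(g^i,c^i)$, its *error* at $\mu$ is
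$$\Pr\big(\text{the cells }g^i(z^i),\ i\in R,\text{ are not all equal}\big)+\sum_{i=1}^Nd(f^i).$$
A class $\mathcal O$ is *compressible* if for every $\delta>0$ there is a $k$ such that every $O\in\mathcal O$ has, at every prior, a $k$-compression of error at most $\delta$.

The number of cells is unrestricted. We will use three elementary facts. The third is the standard simulation view of approximate sufficiency [15].

**Lemma 1.** *Let $f$ be a map on $Z^i$, and write $z=z^i$.*

*(a) For any distributions $q_y$ on $X$, we have $d(f)\le2\,\mathbb E\|\mu_z-q_{f(z)}\|$.*

*(b) One can choose a representative $z_y$ in each cluster $y$ so that $\mathbb E\|\mu_z-\mu_{z_{f(z)}}\|\le2d(f)$.*

*(c) Let the **resampled** observation $\tilde z$ be a fresh draw from the law of $z$ conditioned on the observed cluster $f(z)$. The laws of $(x,z)$ and $(x,\tilde z)$ are at distance $d(f)$. If any other fixed distribution is used on each cluster, the distance is at least $d(f)/2$.*

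*Proof.* Since $\mu_y=\mathbb E[\mu_z\mid f(z)=y]$, convexity gives $\|\mu_y-q_y\|\le\mathbb E[\|\mu_z-q_y\|\mid f(z)=y]$. The triangle inequality then gives (a). For (b), take $z_y$ minimizing $\|\mu_{z_y}-\mu_y\|$ and use the triangle inequality again.

For (c), the two laws are $\Pr(z)\mu_z(x)$ and $Q(z)\mu_{f(z)}(x)$, where $Q$ is the law of $\tilde z$. In the first case $Q(z)=\Pr(z)$. In general, if the two joint laws are at distance $e$, their marginals are at distance at most $e$, and so $d(f)\le2e$. ∎

## 2 Solving Dec-POMDPs with compressible sensors

This section shows how to plan with a compression, how to find one for a given prior, and how to dispense with knowing the prior.

### 2.1 Planning with a given compression

Fix a horizon $T$, a prior $\mu$ of full support, and a $k$-compression. Let $\tilde O^i(\cdot\mid x)$ be the law of agent $i$'s resampled observation given $x$. Define the *error profile*
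$$e(x)=\min\Big\{1,\ \Pr(\text{the cells of }R\text{ disagree}\mid x)+\sum_i\|O^i(\cdot\mid x)-\tilde O^i(\cdot\mid x)\|\Big\}.$$
By Lemma 1(c), $\sum_x\mu(x)e(x)$ is at most the error of the compression.

In the *compressed problem*, agent $i$ sees only $f^i(z^i_t)$. Rewards are collected at steps $0,\dots,T-1$, and are cancelled from the first step at which the cells of $R$ disagree. Let $W$ be the optimal value of this problem. Rewards are nonnegative, so its optimal policy, continued arbitrarily, earns at least $W$ in $M$.

**Lemma 2.** *For every policy $\pi$ of $M$,*
$$V^\pi\le W+\frac1{1-\gamma}\sum_{t=1}^{T-1}\gamma^t\,\mathbb E_\pi\,e(\chi(s_t))+\frac{\gamma^T}{1-\gamma}.$$

*Proof.* In the compressed problem, let each agent feed resampled observations to $\pi$. Couple this run with a run of $\pi$ in $M$. As long as $\pi$ has received the same observations in both runs, we give them the same next state $s_t$. With conditional probability at least $1-e(\chi(s_t))$, we can then make the next observations coincide while the cells agree. So the coupling first fails at step $t$ with probability at most $\mathbb E_\pi e(\chi(s_t))$. Such a failure costs at most $\gamma^t/(1-\gamma)$, and truncation costs at most $\gamma^T/(1-\gamma)$. ∎

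**Lemma 3.** *For fixed $k$ and $T$, the compressed problem can be solved in time polynomial in $|M|$, of degree $O(NTk^T)$.*

*Proof.* An agent outside $R$ has at most $|A^i|^{Tk^T}$ policies. Enumerate these jointly.

For the agents in $R$ we use the common-information recursion [18]. Discard unused cells, so that $|G|\le\sum_i|Z^i|$. A policy for $R$ attaches to each cell history $h\in G^t$, $t<T$, a *prescription*, which is one map $[k]^t\to A^i$ for each $i\in R$. The objective is a sum over $h$ of the expected discounted reward at step $t$ on the event that every agent of $R$ has cell history $h$. This term depends only on the prescriptions at prefixes of $h$, and it is a sum over polynomially many state and type sequences.

Once the prescriptions on a path from the root are fixed, the subtrees below it can therefore be optimized separately. The recursion has depth $T$ and branching at most $|G|\prod_i|A^i|^{k^T}$. ∎

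### 2.2 Finding a compression

An instance of *uniform labeling* specifies a nonnegative cost for giving each label to each object. It also specifies a nonnegative weight for each pair of objects, paid if their labels differ. Kleinberg and Tardos [13] find a labeling of at most twice the minimum cost in polynomial time.

**Lemma 4.** *For fixed $k$, given $O$ and $\mu$, one can find a $k$-compression whose error is at most $4N$ times the minimum, in polynomial time of degree $O(Nk)$.*

*Proof.* Try every $R$. For $i\notin R$, try every list of $k$ observations, and cluster each observation with the listed one whose posterior is nearest. By Lemma 1(a,b), the best list gives at most four times the minimum distortion.

If $R$ is nonempty, fix $i_0\in R$ and form a labeling instance. The objects are the pairs $(i,z)$ with $i\in R$ and $z\in Z^i$. A label lists $k$ observations of each agent in $R$. Giving a label to $(i,z)$ costs $\Pr(z^i=z)\min_b\|\mu_z-\mu_b\|$, where $b$ ranges over the label's list for agent $i$. For $i\ne i_0$, the pair $(i_0,z),(i,z')$ has weight $\Pr(z^{i_0}=z,\ z^i=z')$.

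Suppose a compression incurs error $\alpha$ on the agents of $R$, counting disagreement. Label each cell by the representatives of its clusters, padding the lists if necessary. The cost is at most twice their total distortion plus $N-1$ times the disagreement probability, hence at most $N\alpha$.

So we can find a labeling of cost at most $2N\alpha$. Use its labels as cells, and the positions of the nearest listed observations as types. By Lemma 1(a), the resulting error on $R$ is at most $4N\alpha$. ∎

### 2.3 The algorithm and its error bound

The relevant distribution of inputs depends on the unknown optimal policy. Algorithm 1 uses multiplicative weights [2] to build a short list of compressions that is accurate on average at every input.

> **Algorithm 1.** Parameters: positive integers $k$, $T$ and $1/\delta$.
>
> 1. Set $w(x)=1$ for all $x\in X$, and $J=\lceil\log_2(2|X|)\rceil/\delta$.
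> 2. For $j=1,\dots,J$:
>    - apply Lemma 4 at the prior proportional to $w$, and compute the error profile $e_j$;
>    - solve the compressed problem, obtaining a policy $\pi_j$ and a value $W_j$;
>    - multiply each $w(x)$ by $1+\delta\lceil e_j(x)/\delta\rceil$.
> 3. Return the pair $(\pi,W)=(\pi_j,W_j)$ with largest $W_j$, together with $\bar e=\max_x\frac1J\sum_je_j(x)$.

**Theorem 1.** *For fixed parameters, Algorithm 1 runs in time polynomial in $|M|$, of degree $O(NTk^T)$. On every model its output satisfies*
$$W\le V^\pi\le V^*\le W+\frac{\bar e}{(1-\gamma)^2}+\frac{\gamma^T}{1-\gamma}.\tag{1}$$
*If $O$ has a $k$-compression of error at most $\delta$ at every prior, then $\bar e\le8N\delta$.*

*Proof.* Rounding keeps the weights to $O(J\log(2/\delta))$ bits, so Lemmas 3 and 4 give the running time. Averaging Lemma 2 over $j$ gives (1).

Under the last hypothesis, each iteration multiplies $\sum_xw(x)$ by at most $1+(4N+1)\delta$. Since $1+u\ge2^u$ on $[0,1]$, the final weight of $x$ is at least $2^{\sum_je_j(x)}$. Hence
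$$\bar e\le\frac{\log_2|X|}{J}+\frac{(4N+1)\delta}{\ln2}\le8N\delta.\qquad∎$$

Inequality (1) is an a posteriori certificate that holds for all sensors. For a compressible class, choose $\delta\le\varepsilon(1-\gamma)^2/(16N)$, the corresponding $k$, and $T$ with $\gamma^T\le\varepsilon(1-\gamma)/2$. The returned policy is then $\varepsilon$-optimal.

## 3 Compressibility is necessary

This section derives compressibility from tractability. We first show that agents with rich observations must be able to predict one another's beliefs up to short lists. We then turn those lists into common cells.

We use Gap-ETH [9,17] in the form stated in [10, Conjecture 7]. It asserts that there are constants $\kappa,\zeta,D>0$ for which the following problem has no $O(2^{\kappa m})$-time algorithm. Given a 3-CNF formula with $m$ clauses, with each variable in at most $D$ of them, decide whether it is satisfiable or every assignment violates more than $\zeta m$ clauses.

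*Throughout this section, assume Gap-ETH and assume that $\mathcal O$ is tractable at some rational $\gamma\in(0,1)$.*

### 3.1 Hard two-round games

Let $I,I'$ be finite sets. An *$(I,I')$-graph* is a bipartite graph whose vertices are *rows*, each with an index in $I$, and *columns*, each with an index in $I'$. Every index has at least one vertex. We write $q$ for the number of vertices.

The graph is *satisfiable* if one can choose a vertex for every index so that all chosen rows are adjacent to all chosen columns. It is *$C$-sparse* if no $C$ rows with distinct indices are all adjacent to the same $C$ columns with distinct indices.

The next lemma is a version of the hardness of biclique [6]. We prove it with the subset construction of [1,10]. It is essential that $C$ does not depend on $I$ or $I'$.

**Lemma 5.** *For every $\omega$ there is a $C$ such that, for all fixed $I,I'$, no $O(q^\omega)$-time algorithm accepts all satisfiable $(I,I')$-graphs and rejects all $C$-sparse ones.*

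*Proof.* Assume $\omega\ge2$. Choose an integer $h>\max(1,3\omega/\kappa)$, and then $C$ with $(1+3D)(1-1/h)^C<\zeta$.

A formula with $m$ clauses has at most $3m$ variables. Distribute its clauses as evenly as possible among the patterns in $[h]^I$, and its variables among the patterns in $[h]^{I'}$. An index *owns* the clauses or variables whose pattern equals 1 in that coordinate.

A row is an assignment to the variables of the clauses owned by its index that satisfies those clauses. A column is an assignment to the variables owned by its index. A row and a column are adjacent if they agree on their shared variables. Add one isolated vertex per index. Then $q=O(2^{3m/h})$, and a satisfiable formula gives a satisfiable graph.

Suppose $C$ rows and $C$ columns witness that the graph is not $C$-sparse. Give each variable owned by one of these columns its value in such a column, and set the others arbitrarily. A clause is satisfied if it is owned by one of the rows and all its variables are owned by the columns. The rows miss at most $(1-1/h)^Cm+O(1)$ clauses, and the columns miss at most $3(1-1/h)^Cm+O(1)$ variables. For large $m$, at most $\zeta m$ clauses are therefore violated.

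An algorithm as in the statement would thus solve the gap problem in time $O(2^{\kappa m})$. ∎

A *two-round game* over $(O,\mu)$ draws independent inputs $x,x'\sim\mu$. Each agent observes $z^i$, generated from $x$, and acts. It then observes $z'^i$, generated from $x'$, and acts again. The payoff lies in $[0,1]$ and is a rational function of the two inputs and all actions, given by a table.

**Lemma 6.** *For all $\eta,\lambda>0$ there is a $C$ with the following property. Fix any $O\in\mathcal O$, any prior $\mu$, and any $I,I'$. Suppose that each $(I,I')$-graph $H$ is mapped, in time $O(q^\lambda)$, to a two-round game $\Gamma_H$ over $(O,\mu)$. If $\Gamma_H$ has value at least $v$ for every satisfiable $H$, then $\Gamma_H$ has value at least $v-\eta$ for some $C$-sparse $H$.*

*Proof.* A two-round game is a Dec-POMDP equipped with $O$, of size polynomial in the payoff table. The state at step 1 is $x$. The state at step 2 records $x$, the first-round actions and $x'$, and has input $x'$. The payoff is received at step 2, after which the state is absorbing with reward zero. Thus $V^*$ is $\gamma^2$ times the value of the game.

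Tractability at accuracy $\gamma^2\eta/3$ lets us estimate the value of $\Gamma_H$ within $\eta/3$ in time $O(q^\omega)$. Here $\omega$ is independent of $O,\mu,I,I'$. Take $C$ from Lemma 5 for this $\omega$. If the conclusion failed, comparing the estimate with a fixed rational threshold would contradict that lemma. ∎

### 3.2 Eliciting beliefs

Suppose, for a contradiction, that $\mathcal O$ is not compressible. Then there are $\delta_0>0$, systems $O_n\in\mathcal O$ and priors $\mu_n$ such that $O_n$ has no $n$-compression of error at most $\delta_0$ at $\mu_n$. We usually suppress $n$. *Eventually* means for all sufficiently large $n$, and *constants* do not depend on $n$.

Let $d^i_n(k)$ be the least distortion of a map $Z^i\to[k]$. Define the likelihood ratio
$$\rho^i(x,z)=\frac{O^i(z\mid x)}{\Pr(z^i=z)}=\frac{\mu_z(x)}{\mu(x)},\qquad\text{so that}\qquad\sum_x\mu(x)\rho^i(x,z)=1.\tag{2}$$
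We abbreviate $\rho^i(x,z^i)$ to $\rho^i$. Passing to a diagonal subsequence, assume that $d^i_n(k)$ and $\Pr(\rho^i>k)$ converge for all agents $i$ and positive integers $k$.

Call agent $i$ *rich* if $\inf_k\lim_nd^i_n(k)>0$, and let $R$ be the set of rich agents. Eventually, the other agents can be clustered with a constant number of types and total distortion at most $\delta_0/2$. It therefore suffices to compress the agents of $R$ with error at most $\delta_0/2$ and constant $k$.

A single rich agent can use its observation as its cell. So we may assume $1,2\in R$. Fix a rational $\sigma\in(0,1)$ such that
$$\text{for every }i\in R\text{ and every }k,\quad\text{eventually }d^i_n(k)>\sigma.\tag{3}$$

A *task* for agent $i$ is a finite set $B$ of reports with a rational payoff $u:X\times B\to[0,1]$. A *rule* $\phi:Z^i\to B$ earns $\mathbb E\,u(x,\phi(z^i))$. Its *regret* is its shortfall from the best rule.

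Agent $i$ is *$(L,\beta)$-flat*, for rational $L\ge1$, if some positive rational function $w$ on $X$ satisfies
$$\Pr\big(w(x)\le\rho^i\le Lw(x)\big)\ge1-\beta.$$
Flatness allows beliefs to be elicited with bounded rewards, however large $X$ is. We use a weighted and truncated quadratic score [5].

**Lemma 7.** *If agent $i$ is $(L,\beta)$-flat, there is a task with $B=Z^i$ for which every rule $\phi$ of regret at most $\eta$ satisfies $d(\phi)\le2\beta+2\sqrt{3L\eta}$.*

*Proof.* Let $\nu(x)=\mu(x)w(x)$, and let $|\cdot|_\nu$ be the norm of $L^2(\nu)$. Put $h_z=\rho^i(\cdot,z)/w$ and $v_z=\min(h_z,L)$. Then $\mu_z=\nu h_z$ and $|v_z|_\nu^2\le L$. Define
$$u(x,b)=\frac{2v_b(x)-|v_b|_\nu^2+L}{3L}\in[0,1].$$
Given $z$, report $b$ earns $(|h_z|_\nu^2-|h_z-v_b|_\nu^2+L)/(3L)$. Since $0\le v_b\le L$, we have pointwise
$$(h_z-v_b)^2\ge(h_z-v_z)^2+(v_z-v_b)^2.$$
Comparing $\phi$ with the truthful rule gives $\mathbb E|v_z-v_{\phi(z)}|_\nu^2\le3L\eta$.

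Let $F_z=\{x:1\le h_z(x)\le L\}$, so that $\nu(F_z)\le1$. On $F_z$ we have $h_z-h_b\le v_z-v_b$. By Cauchy–Schwarz,
$$\|\mu_z-\mu_b\|=\sum_x\nu(x)\big(h_z(x)-h_b(x)\big)^+\le\mu_z(X\setminus F_z)+|v_z-v_b|_\nu.$$
Hence $\mathbb E\|\mu_z-\mu_{\phi(z)}\|\le\beta+\sqrt{3L\eta}$. Apply Lemma 1(a). ∎

**Lemma 8.** *There is a constant $\tau\in(0,1)$ such that, for every $K$, eventually each rich agent has a task on which every rule with at most $K$ values has regret at least $\tau$.*

*Proof.* Fix a rich agent $i$ and let $\beta=\sigma/8$.

Suppose first that $\lim_n\Pr(\rho^i>L)<\beta$ for some positive integer $L$. The joint law of $(x,z^i)$ has density $\rho^i$ with respect to the product of its marginals, so $\Pr(\rho^i<\beta)\le\beta$. Thus the agent is eventually $(L/\beta,2\beta)$-flat, with $w=\beta$. On the task of Lemma 7, a rule with at most $K$ values and regret $\eta$ eventually satisfies
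$$8\beta<4\beta+2\sqrt{3L\eta/\beta},$$
by (3). So $\eta\ge\beta^3/L$.

Otherwise, put $L=\lceil4K/\beta\rceil$. Eventually $\Pr(\rho^i>L)\ge\beta/2$. Take $B=Z^i$ and $u(x,b)=\mathbf 1[\rho^i(x,b)>L]$. The truthful rule earns at least $\beta/2$. By (2), each report pays on a set of inputs of probability at most $1/L$. A rule with at most $K$ values therefore earns at most $\beta/4$, and has regret at least $\beta/4$.

Neither bound depends on $K$. Let $\tau$ be the smallest bound over the rich agents. ∎

### 3.3 Rich agents predict one another

Say that a random variable $U$ is *$(K,\eta)$-predictable* from $U'$ if there are lists $\Lambda(u')$ of at most $K$ values with $\Pr(U\notin\Lambda(U'))\le\eta$.

**Lemma 9.** *For every $\eta\in(0,1)$ there is a constant $K$ such that eventually the following holds. For each rich agent $i$ and each task for $i$, there is a rule $\phi$ of regret at most $\eta$ such that $\phi(z^i)$ is $(K,\eta)$-predictable from $z^j$ for every rich $j\ne i$.*

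*Proof.* Put $\theta=\tau\eta^2/20$. The games below are computable with an exponent depending only on $N$. Take $C$ from Lemma 6 for this exponent and accuracy $\theta/(2N)$. Set
$$K=\lceil8C/\eta\rceil,\qquad K'=\lceil C(8/\eta)^C\rceil.$$
Let $(B,u)$ be the given task. For each rich $j\ne i$, take a task $(B_j,u_j)$ from Lemma 8 for $K'$.

*The game.* Let $I=B$, and let $I'$ be the disjoint union of the $B_j$. In round one, agent $i$ names a row, with some index $b$. In round two, each rich $j\ne i$ names a column, with some index $b_j\in B_j$. The payoff is
$$\frac1{2N}\Big(u(x,b)+\sum_j\big(u_j(x',b_j)+\mathbf 1[\text{the row is adjacent to }j\text{'s column}]\big)\Big).$$
The expectation of each task term is at most the optimum of that task, because the rounds are independent. Each indicator is at most 1. If $H$ is satisfiable, all these bounds are attained together.

By Lemma 6, there are a $C$-sparse $H$ and a deterministic policy under which every term falls short of its bound by at most $\theta$. The index of agent $i$'s row is then a rule $\phi$ of regret at most $\theta\le\eta$.

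*Reliable columns.* Fix $j$ and condition on its first observation $z^j=z$. Its second-round index is now a rule for $(B_j,u_j)$. Call $z$ *good* if this rule has regret less than $\tau/2$ and the conditional probability of nonadjacency is at most $\tau\eta/8$. By Markov's inequality, $z^j$ fails to be good with probability at most $2\theta/\tau+8\theta/(\tau\eta)\le\eta/2$.

Fix a good $z$. Given $z$, the row and $j$'s column are independent. Call a column *reliable* if the row is adjacent to it with conditional probability at least $1-\eta/4$. Agent $j$ names an unreliable column with probability at most $\tau/2$.

There must be $K'$ reliable columns with distinct indices. Otherwise, substituting one fixed report whenever the named column is unreliable would give a rule with at most $K'$ values and regret less than $\tau$.

*The list.* Let $\Lambda(z)$ consist of the values of $\phi(z^i)$ with conditional probability at least $1/K$. Suppose that $\Pr(\phi(z^i)\notin\Lambda(z)\mid z)>\eta/2$. Then, for each reliable column, the row is adjacent to it and has its index outside $\Lambda(z)$ with probability greater than $\eta/4$.

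Draw $C$ rows independently from the conditional law. For each reliable column, the rows have distinct indices and are all adjacent to it with probability at least
$$(\eta/4-C/K)^C\ge(\eta/8)^C.$$
In expectation this happens for at least $C$ of our $K'$ columns, so it does for some draw. This contradicts $C$-sparsity. Adding the probability that $z^j$ is not good, we obtain $\Pr(\phi(z^i)\notin\Lambda(z^j))\le\eta$. ∎

The last step is the counting argument of Kővári, Sós and Turán [14]. To apply Lemma 9 to beliefs, we need flatness. It follows from Lemma 9 itself and the independence of the noise.

**Lemma 10.** *For every $\beta\in(0,1/2)$ there is a constant $L$ such that eventually every rich agent is $(L^2,4\beta)$-flat.*

*Proof.* For rich $i$, let $w^i(x)$ be the least $s$ with $\Pr(\rho^i\le s\mid x)\ge\beta$. It is positive and rational, and $\Pr(\rho^i<w^i(x)\mid x)<\beta$. Take $K$ from Lemma 9 for $\eta=\beta^2/3$, and let $L=\lceil K/\eta\rceil$.

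For distinct rich agents $i,j$, give $i$ the task with $B=Z^i$ and $u(x,b)=\mathbf 1[\rho^i(x,b)>Lw^j(x)]$. Let $\phi$ and $\Lambda$ be the rule and lists from Lemma 9. The events
$$E_1=\{\rho^i(x,\phi(z^i))>Lw^j(x)\},\qquad E_2=\{\rho^j\le w^j(x)\}$$
are independent given $x$, and $\Pr(E_2\mid x)\ge\beta$. On their intersection, $\rho^j<\rho^i(x,\phi(z^i))/L$. The law of $(x,z^j)$ is $\Pr(z^j=z)\mu(x)\rho^j(x,z)$, so (2) gives
$$\beta\Pr(E_1)\le\Pr(E_1\cap E_2)\le\eta+\sum_z\Pr(z^j=z)\sum_{b\in\Lambda(z)}\sum_x\mu(x)\frac{\rho^i(x,b)}L\le2\eta.$$
The truthful rule earns at most $\eta$ more than $\phi$. Therefore
$$\Pr(\rho^i>Lw^j(x))\le2\eta/\beta+\eta\le\beta.\tag{4}$$

If $w^j(x)>Lw^i(x)$, then $\Pr(\rho^j>Lw^i(x)\mid x)\ge1/2$. By (4) with $i$ and $j$ exchanged, such inputs have probability at most $2\beta$. Together with (4), this gives $\Pr(\rho^i>L^2w^i(x))\le3\beta$. Since also $\Pr(\rho^i<w^i(x))\le\beta$, the lemma follows. ∎

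We now introduce an extra observation $z^0\sim O^1(\cdot\mid x)$, independent of the others given $x$. No agent sees it, but a referee who knows $x$ can generate it. Given maps $f^i$ for $i\in R$, put
$$y^i=f^i(z^i),\qquad y^0=f^1(z^0),\qquad y=(y^i)_{i\in R\cup\{0\}}.$$

**Lemma 11.** *For every $\beta\in(0,1)$ there is a constant $\Delta$ such that eventually there are maps $f^i$ with $d(f^i)\le\beta$ for $i\in R$, and a set $Y$ of tuples with $\Pr(y\in Y)\ge1-\beta$, in which each value of each coordinate occurs in at most $\Delta$ tuples.*

*Proof.* Let $\alpha=\beta/(4N(N+1))$. By Lemma 10, the rich agents are eventually $(L,\alpha/4)$-flat for some constant $L$. Apply Lemma 9 to the tasks of Lemma 7, with $\eta=\alpha^2/(48L)$. We obtain a constant $K$ and maps $f^i$ with $d(f^i)\le\alpha$, such that $y^i$ is $(K,\alpha)$-predictable from $z^j$ for all distinct $i,j\in R$.

Replace $z^j$ by its resampled version. By Lemma 1(c) and conditional independence, the failure probability rises by at most $\alpha$. Fixing the resampling randomness shows that $y^i$ is $(K,2\alpha)$-predictable from $y^j$.

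For rich $j\ne1$, the pairs $(y^0,y^j)$ and $(y^1,y^j)$ have the same law. So the same bound holds between $y^0$ and $y^j$, in both directions. Between $y^0$ and $y^1$, compose lists through $y^2$. Every coordinate is thus $(K^2,4\alpha)$-predictable from every other.

Let $Y$ consist of the tuples in which all these predictions succeed. There are at most $N(N+1)$ predictions, so $\Pr(y\in Y)\ge1-\beta$, and we may take $\Delta=K^{2N}$. ∎

### 3.4 Common cells and the dichotomy

Short lists do not yet give a common signal, because overlapping lists can form long chains. A second game shows that these chains can be cut.

**Lemma 12.** *There is a constant $k$ such that eventually the rich agents have cell maps, and type maps into $[k]$, whose disagreement probability and distortions sum to at most $\delta_0/2$.*

*Proof.* Choose $\beta\in(0,\sigma/2)$ with $N\beta+(4N+10)\beta/\sigma\le\delta_0/2$. Take $\Delta$, $f^i$ and $Y$ from Lemma 11.

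*The game.* Let $I=I'$ be the range of $f^1$. A *table* is a set of at most $\Delta$ rows, or at most $\Delta$ columns, with distinct indices. In round one, agent 1 names a table of rows. In round two, every rich agent names a table of columns. The referee generates $y^0$ from $x$ and $y'^0$ from $x'$. The team wins if:

1. the first table contains a row with index $y^0$;
2. all second-round tables contain one and the same column with index $y'^0$;
3. this row and this column are adjacent.

The payoff is the winning probability given the inputs and actions. The game is computable with an exponent depending only on $N$ and $\Delta$. Let $y$ and $y'$ be the independent tuples of the two rounds.

If $H$ is satisfiable, each agent lists the chosen vertices for all values of coordinate 0 that occur in $Y$ together with its current cluster. The team then wins whenever $y,y'\in Y$, which has probability at least $1-2\beta$. Lemma 6 gives a constant $C$ and a $C$-sparse $H$ whose game has value at least $1-3\beta$.

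Run an optimal policy on resampled observations. By Lemma 1(c), this loses at most $2N\beta$. Fixing the resampling randomness gives a deterministic policy that depends only on clusters and wins with probability at least $1-(2N+3)\beta$. Whether it wins is a function of $(y,y')$. Let $Y(y')$ be the set of $y\in Y$ for which it wins. Then
$$\Pr(y\notin Y(y'))\le(2N+4)\beta.\tag{5}$$

*Large components are rare.* Link two tuples of $Y$ if they agree in some coordinate $i\in R$. Coordinate 0 does not create links. This graph has maximum degree at most $N\Delta$. Let $k=C\Delta$, and call a component of the subgraph induced on $Y(y')$ *large* if it has at least $k$ tuples.

The row used in a win depends only on $y$. For fixed $y'$, the column used in a win is determined by any one of the clusters $y^i$, $i\in R$. It is therefore constant on each component of $Y(y')$.

Suppose $y$ lies in a large component of $Y(y')$. Then $y$ belongs to a connected set $Q\subseteq Y(y')$ of exactly $k$ tuples. These tuples take at least $C$ values in coordinate 0. They therefore use $C$ rows with distinct indices, all adjacent to one column of index $y'^0$.

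The rows depend only on $Q$. By $C$-sparsity, a given $Q$ arises in this way for fewer than $C$ values of $y'^0$. At most $(N\Delta)^{2k}$ connected $k$-subsets of $Y$ contain $y$, since each is traced by a walk of length $2(k-1)$ from $y$. Hence, for fixed $y$, at most $C(N\Delta)^{2k}$ values of $y'^0$ can place $y$ in a large component.

Let $K=\lceil C(N\Delta)^{2k}/\beta\rceil$, and call a cluster of $f^1$ *light* if its probability is less than $1/K$. By independence of $y$ and $y'$,
$$\Pr\big(y'^0\text{ is light and }y\text{ lies in a large component of }Y(y')\big)\le\beta.\tag{6}$$
Merging all light clusters of $f^1$ gives a map with at most $K+1$ values and distortion at most $\beta+\Pr(y'^0\text{ is light})$. By (3), $y'^0$ is eventually light with probability at least $\sigma/2$.

*The cells.* Condition (5) and (6) on $y'^0$ being light, and average. For some fixed $y'$, the tuple $y$ lies in a component of $Y(y')$ that is not large with probability at least $1-(4N+10)\beta/\sigma$.

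Use these components as cells. A cluster of a rich agent occurs in at most one of them, because tuples sharing it are linked. Assign the cluster to that cell, and give each remaining cluster a cell of its own. Every cell contains at most $k$ clusters of each agent, which we number as types. The distortions sum to at most $N\beta$, and the cells disagree with probability at most $(4N+10)\beta/\sigma$. ∎

Together with the clusterings of the other agents, Lemma 12 gives a compression of error at most $\delta_0$ with a constant number of types. For large $n$ this contradicts the choice of $(O_n,\mu_n)$. Hence $\mathcal O$ is compressible, and we obtain the main result.

**Theorem 2 (Dichotomy).** *Assume Gap-ETH. Fix $N\ge2$, and let $\mathcal O$ be any class of $N$-agent sensor systems with independent noise, as in Definitions 1 and 2. The following are equivalent.*

*(a) $\mathcal O$ is compressible.*

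*(b) For every rational $\gamma\in(0,1)$ and every $\varepsilon>0$, a single polynomial-time algorithm returns an $\varepsilon$-optimal policy, and $V^*$ within $\varepsilon$, for all models with discount $\gamma$ equipped with a member of $\mathcal O$.*

*(c) $\mathcal O$ is tractable at some rational $\gamma\in(0,1)$.*

*Proof.* Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. This section proved (c)⇒(a), which is the only implication that uses Gap-ETH. ∎

Thus, under Gap-ETH, tractability depends neither on the discount factor nor on preprocessing of the sensors. The converse used only two-round games, so an approximation scheme for those already yields one for the infinite horizon. Policies for these games can be evaluated in polynomial time, so the hardness also applies to planners that return only a policy.

## 4 Applications to localization sensors

This section applies Theorem 2 to two families of position sensors. The first shows the effect of unequal precision, and the second shows the effect of the map's geometry.

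In a *ring sensor*, $X=\mathbb Z_m$ and agent $i$ observes $x$ plus noise uniform on $\{0,\dots,\ell_i-1\}$, where $1\le\ell_1\le\dots\le\ell_N\le m$.

**Corollary 1.** *A class of ring sensors is compressible if and only if $\max_i\min(\ell_i/\ell_1,\ m/\ell_i)$ is bounded over the class. Under Gap-ETH, this is also the condition for tractability.*

*Proof.* Suppose the quantity is at most $B$, and let $\delta\in(0,1)$. Cluster agent $i$'s observations into any arcs of length at most $\lceil\delta\ell_i\rceil$. Given $x$, redrawing the observation uniformly within its arc affects at most two arcs, and changes its law by at most $2\delta$. By Lemma 1(c), the distortion is at most $4\delta$ at every prior.

Let $R=\{i:\ell_i\le B\ell_1\}$. Agents outside $R$ need at most $\lceil B/\delta\rceil$ arcs. For $R$, put $\ell=\lceil B\ell_1/\delta\rceil$. If $m\le\ell$, use one cell. Otherwise cut the ring into at most $2m/\ell$ cells of length at most $\ell$. A random rotation of the cuts separates the observations of $R$ with probability at most $2\delta$, so at each prior some rotation does as well. Each cell splits into $O(B/\delta^2)$ arcs of length at most $\lceil\delta\ell_1\rceil$. The total error is at most $(4N+2)\delta$.

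Conversely, take a $k$-compression of error at most $1/4$ at the uniform prior, with representatives from Lemma 1(b), and fix $i\ne1$. If agent 1 or agent $i$ is outside $R$, the posteriors of its representatives are supported on at most $k\ell_i$ points in total. These points contain $x$ with probability at least $1/2$, so $m/\ell_i\le2k$.

If both agents are in $R$, agent 1's representatives in the cell $g^i(z^i)$ give at most $k\ell_1$ points that contain $x$ with probability at least $1/2$. Given $z^i$, the input is uniform on $\ell_i$ points. Hence $\ell_i/\ell_1\le2k$. ∎

For example, two agents with noise widths $\lceil\sqrt m\rceil$ admit an approximation scheme. Under Gap-ETH, making one of their sensors exact destroys it. Making both exact restores it.

**Corollary 2.** *Let $X$ be the vertex set of a 3-regular graph, and let each of two agents observe an independent uniform neighbor of $x$. If the graphs have unbounded girth, the class is not compressible, and under Gap-ETH it is not tractable.*

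*Proof.* Take a $k$-compression of error at most $1/20$ at the uniform prior, on a graph of girth greater than $6k$. The posteriors of $k$ representatives cover at most $3k<|X|/2$ vertices, so both agents must be in $R$.

Given $x$, the disagreement probability is either zero or at least $1/9$. For each cell $g$, let $X_g$ contain the vertices $x$ at which both agents always obtain cell $g$, and which are covered by the posteriors of agent 1's representatives in $g$. Then $|X_g|\le3k$, and Lemma 1(b) gives $\sum_g|X_g|\ge(1-9/20)|X|$.

By the girth bound, the bipartite incidence graph between $X_g$ and its neighborhood is a forest. That neighborhood therefore has at least $2|X_g|$ vertices. Neighborhoods belonging to different cells are disjoint, so $|X|\ge1.1|X|$, a contradiction. ∎

In this family each agent knows the input up to three possibilities. Bounded private uncertainty is therefore not enough without common cells.

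## 5 Discussion, conclusion and future work

We have shown that, under Gap-ETH, a class of sensors with independent noise admits polynomial-time error-bounded planning exactly when it is compressible. A single algorithm, combining approximate clustering with common-information dynamic programming, covers every such class.

The closest results in decentralized control give sufficient conditions or loss bounds. Dibangoye, Buffet and Charpillet [8] bound the loss due to approximate state estimation and action selection, and ask how to find few clusters automatically. Lemma 4 addresses a one-step version of that problem. Kao and Subramanian [12] bound the loss due to compressed common and private states. Liu and Zhang [16] obtain quasi-polynomial algorithms, with the horizon as part of the input, under observability, information sharing and further structural assumptions. They also show that neither of their first two assumptions can simply be dropped. Theorem 2 differs in applying to every class of sensors in our setting, without assuming an explicit sharing mechanism.

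The form of the theorem follows Grohe's classification of exact constraint satisfaction [11]. For approximation, Romero, Wrochna and Živný [21] identify a sufficient condition called pliability and raise the possibility that it is necessary. Our cells are related to their decompositions and to Baker's technique [3]. Theorem 2 concerns a different problem from theirs, and its proof uses both the second round of play and the independence of the noise.

Three questions remain. First, our reductions need large state and action sets, and the classification may change when these are bounded. Second, we do not classify sensors whose shared noise is hidden from the rewards, since Lemmas 10 and 11 use independence. Third, the exponent in Theorem 1 is large, and the converse passes to subsequences. It would be useful to know how the best possible exponent depends on the number of types.
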